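\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Mod{\mathscr M}
\def\Cont{\mathscr C}
\def\F{\mathcal F}
\def\PW{\mathsf{PW}}
\def\e{\mathrm e}
\def\i{\mathrm i}
\def\T{\mathrm T}
\def\dd{\,\mathrm d}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Modulo Hysteresis Sampling at the Nyquist Rate:\\ $n$ Folds Cost Exactly $2n+1$ Extra Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Modulo hysteresis encoders fold a signal into the range of an analog-to-digital converter by means of transitions of positive duration.
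Beckmann and Jeschke proved that bandlimited signals obeying a curvature bound are identifiable from the oversampled output.
We show that oversampling can be dispensed with and determine the redundancy that has to replace it.
For signals with at most $n$ folds, $n$ even, the Nyquist grid together with almost any $2n+1$ further points guarantees identifiability, whereas no choice of $2n$ points does.
This holds for every positive transient duration and without a curvature bound.
We also characterize the discrete sets that identify all signals with finitely many folds, and we give sets of Nyquist density that identify all bandlimited signals, even those that fold forever.
\end{abstract}

\begin{IEEEkeywords}
Unlimited sampling, modulo hysteresis, Nyquist rate, identifiability, sets of uniqueness.
\end{IEEEkeywords}

\section{Introduction}

Functions in the Paley--Wiener space $\PW_\Omega$ are determined by their values on $\T\Z$ as long as $\T\le\frac{\pi}{\Omega}$~\cite{Shannon}.
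In unlimited sampling~\cite{BKR}, the function is folded into an interval $[-\lambda,\lambda]$ before these values are taken.
For the ideal modulo map, uniqueness survives for every $\T<\frac\pi\Omega$~\cite{BKR,RO} and, more generally, on separated sets whose lower Beurling density exceeds the Nyquist density~\cite{RS}.
It is lost at $\T=\frac\pi\Omega$, see~\cite{AME,RS}.

A physical fold takes time.
In~\cite{FKB} it is modelled by a ramp of duration $\alpha$ and height $2\lambda-h$, and Beckmann and Jeschke~\cite{BJ25} adapt the folding times so that the output remains in $[-\lambda,\lambda]$.
Their main result~\cite[Corollary~1]{BJ25} concerns $0\le h<\lambda$ and functions $g\in\PW_\Omega$ with $\|g''\|_\infty\le 2h/\alpha^2$ and $|g|<\lambda-h$ outside a given interval.
It states that these are determined by the output on $\T\Z$ if $\T<\frac\pi\Omega$.
The sequel~\cite{BJ26} admits other transition shapes and derives identifiability conditions with minimal oversampling.
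It also shows that the folding need not stop if the curvature bound is dropped.

Oversampling by any factor adds a positive density of samples.
In this paper, we determine how many are really needed.
After recalling the model in Section~\ref{sec:model}, we prove in Section~\ref{sec:nyquist} that signals with at most $n$ folds require exactly $2n+1$ samples in addition to the Nyquist grid, for every $\alpha>0$.
In Section~\ref{sec:general}, we replace the condition $\T<\frac\pi\Omega$ of~\cite{BJ25} by a necessary and sufficient condition on an arbitrary discrete sampling set.
Finally, Section~\ref{sec:endless} treats the whole space $\PW_\Omega$, for which additional samples of density zero turn out to be enough.

\section{Modulo Hysteresis Operators}\label{sec:model}

Throughout, let $\lambda>0$, $0\le h<\lambda$ and $\alpha>0$, and put $\delta=2\lambda-h\in(\lambda,2\lambda]$.
Since $\alpha$ is arbitrary, we may rescale time so that $\Omega=\pi$ and the Nyquist grid is $\Z$.
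We write $\PW$ for the real-valued functions in $\PW_\pi$ and set
\[
\sinc t=\frac{\sin\pi t}{\pi t},\qquad
\varepsilon_\alpha(t)=\min\bigl\{1,\max\{0,t/\alpha\}\bigr\}.
\]
Every $g\in\PW$ tends to zero at $\pm\infty$, so there is $\tau_0$ with $|g|<\lambda$ on $(-\infty,\tau_0]$.

\begin{definition}[Modified modulo hysteresis~\cite{BJ25}]\label{def:mod}
Starting from $\kappa_0=\tau_0$ and $\zeta_0=g$, let
\begin{align*}
\kappa_{j}&=\inf\{t>\kappa_{j-1}\mid|\zeta_{j-1}(t)|\ge\lambda\},\\
\zeta_{j}&=\zeta_{j-1}-\delta s_j\,\varepsilon_\alpha(\cdot-\kappa_j),\quad s_j=\sgn\zeta_{j-1}(\kappa_j),
\end{align*}
with $\zeta_j=\zeta_{j-1}$ if $\kappa_j=\infty$.
The output is $\Mod g=\lim_j\zeta_j$, and the finite $\kappa_j$ with $j\ge1$ are the folding points of $g$.
\end{definition}

The output does not depend on the choice of $\tau_0$.
By \cite[Proposition~2 and its proof, Theorem~3]{BJ26}, we have $\kappa_j\to\infty$, the limit exists, and $|\Mod g|\le\lambda$ with equality at the folding points.
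We consider the classes
\[
\F_n=\{g\in\PW\mid\kappa_{n+1}=\infty\},\qquad \F=\bigcup\nolimits_n\F_n
\]
of signals with at most $n$ and with finitely many folds.
For $g\in\F$, letting $t\to\infty$ gives $\delta|\sum_js_j|\le\lambda<\delta$ and thus $\sum_js_j=0$.
Hence $g-\Mod g$ has compact support and the number of folds is even, so that only even $n$ need to be considered.

If $\|g''\|_\infty\le2h/\alpha^2$, then $\Mod g(t)=g(t)$ for all large $t$ by~\cite[Lemma~2]{BJ25}.
Therefore $\F$ contains all signals covered by \cite[Corollary~1]{BJ25}.
We say that $X\subset\R$ \emph{identifies} a class of signals if $g\mapsto(\Mod g)|_X$ is injective on it.

For our lower bounds we have to build signals with prescribed folds.
Let $I$ be a compact interval with interior point $\kappa$ and let $u\in\Cont^1(I)$.
We call $(u,\kappa)$ a \emph{regular fold} on $I$ if $u(\kappa)=\lambda$, $0<u'(\kappa)<\delta/\alpha$ and
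\[
|u(t)-\delta\,\varepsilon_\alpha(t-\kappa)|<\lambda\quad\text{for }t\in I\setminus\{\kappa\}.
\]

\begin{lemma}\label{lem:verify}
(a) Let $g\in\PW$, $\kappa_1<\dots<\kappa_n$, $s_j\in\{\pm1\}$ and $y=g-\delta\sum_js_j\varepsilon_\alpha(\cdot-\kappa_j)$.
If $y(\kappa_j)=s_j\lambda$ for all $j$ and $|y|<\lambda$ elsewhere, then $\kappa_1,\dots,\kappa_n$ are exactly the folding points of $g$ and $\Mod g=y$.

(b) If $(u,\kappa)$ is a regular fold on $I$, then so is every pair $(\tilde u,\tilde\kappa)$ that is sufficiently close to it in $\Cont^1(I)\times\R$ and satisfies $\tilde u(\tilde\kappa)=\lambda$.
\end{lemma}

\begin{proof}
(a) The function $g-\delta\sum_{j\le i}s_j\varepsilon_\alpha(\cdot-\kappa_j)$ equals $y$ on $(-\infty,\kappa_{i+1}]$ if $i<n$, and on $\R$ if $i=n$.
The claim follows from Definition~\ref{def:mod} by induction on $i$.

(b) Choose a compact interval $U\subset I$ around $\kappa$, shorter than $\alpha$, on which $0<u'<\delta/\alpha$.
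These inequalities persist for $\tilde u$.
So, within $U$, the function $\tilde u-\delta\varepsilon_\alpha(\cdot-\tilde\kappa)$ increases strictly up to $\tilde\kappa$ and decreases strictly afterwards.
The strict upper bound outside $U$ and the strict lower bound on $I$ persist by compactness, since $\varepsilon_\alpha$ is Lipschitz continuous.
\end{proof}

\section{Identifiability at the Nyquist Rate}\label{sec:nyquist}

Assume that $g,f\in\F_n$ have the same output on $\Z\cup E$.
The function $\rho=(g-\Mod g)-(f-\Mod f)$ has the form
\begin{equation}\label{eq:rho}
\rho=\delta\sum\nolimits_{j=1}^{r}\sigma_j\,\varepsilon_\alpha(\cdot-\kappa_j)
\end{equation}
with $r\le2n$, $\sigma_j\in\{\pm1\}$ and $\sum_j\sigma_j=0$.
Moreover, $\phi=g-f$ agrees with $\rho$ on $\Z\cup E$, so the sampling theorem gives
\begin{equation}\label{eq:phi}
\phi=\sum\nolimits_{k}\rho(k)\sinc(\cdot-k),\qquad\phi|_E=\rho|_E,
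\end{equation}
where the sum is finite.
Thus $\phi$ depends on at most $2n$ real parameters, however many samples the folds affect.
This permits a dimension count of the kind used by Sontag~\cite{Sontag} for analytic families.

\begin{lemma}\label{lem:upper}
For Lebesgue almost every $(x_1,\dots,x_{2n+1})$, the set $\Z\cup\{x_1,\dots,x_{2n+1}\}$ identifies $\F_n$.
\end{lemma}

\begin{proof}
Fix one of the finitely many choices of $r$ and $(\sigma_j)$.
For $\kappa\in\R^r$, define $\rho_\kappa$ by~\eqref{eq:rho} and $\phi_\kappa$ by the sum in~\eqref{eq:phi}, and let
\[
Z=\{(\kappa,x)\in\R^{r+1}\mid\phi_\kappa\not\equiv0,\ \phi_\kappa(x)=\rho_\kappa(x)\}.
\]
Given $(\kappa,x)\in Z$, choose $N$ with $\rho_\kappa(k)=0$ for $|k|>N$.
In $\rho_\kappa(x)$ and in $\rho_\kappa(k)$, $|k|\le N$, replace each occurrence of $\varepsilon_\alpha(t)$ by one of the expressions $0$, $t/\alpha$, $1$ that is valid at the given argument.
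This produces a real analytic function
\[
F(\kappa',x')=\sum\nolimits_{|k|\le N}l_k(\kappa')\sinc(x'-k)-l(\kappa',x')
\]
with affine $l_k$ and $l$, and only countably many $F$ arise in this way.
The function $F(\kappa,\cdot)=\phi_\kappa-l(\kappa,\cdot)$ vanishes at $x$.
It does not vanish identically, because a nonzero element of $\PW$ is not affine.
Hence $(\kappa,x)$ belongs to
\[
\{\partial_x^iF=0,\ \partial_x^{i+1}F\ne0\}
\]
for some $i\ge0$.
By the implicit function theorem, each such set is covered by countably many graphs $x=\chi(\kappa)$ of smooth functions on open subsets of $\R^r$.
So the same is true for $Z$.

If $(x_1,\dots,x_{2n+1})$ fails to identify $\F_n$, then~\eqref{eq:phi} provides $r$, $(\sigma_j)$ and a single $\kappa$ with $(\kappa,x_i)\in Z$ for all $i$.
The tuple therefore lies in the image of one of countably many smooth maps $(\chi_1,\dots,\chi_{2n+1})$ defined on open subsets of $\R^r$.
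These images are null sets since $r<2n+1$.
\end{proof}

The harder task is to show that no set of $2n$ points can do the same.
Our plan is to construct a fold that is invisible on $\Z$ and then to tune $2n$ distant copies of it so that they also cancel on $E$.

For a ramp $v=\varepsilon_\alpha(\cdot-\kappa)$, let
\[
\Phi=\sum\nolimits_kv(k)\sinc(\cdot-k),\qquad\Psi=\Phi-v.
\]
Pairing consecutive terms shows that the series converges locally uniformly in $\C$.
Clearly $\Psi=0$ on $\Z$.
For $t\notin\Z$, the identity $\sum_k\sinc(t-k)=1$ yields
\[
\Psi(t)=-\frac{\sin\pi t}{\pi}\sum_{k\in\Z}(-1)^k\,\frac{v(k)-v(t)}{k-t}.
\]
The difference quotients are nonnegative and unimodal in $k$.
An alternating sum of such a sequence is bounded in modulus by its largest term, since its superlevel sets are intervals.
Thus
\begin{equation}\label{eq:err}
|\Psi(t)|\le\frac1{\pi\max\{\alpha,\dist(t,[\kappa,\kappa+\alpha])\}}.
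\end{equation}
Next, let $d_k=v(k)-v(k-1)$ and
\[
K_i(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\Bigl(\frac{\omega/2}{\sin(\omega/2)}\Bigr)^{i}\e^{\i\omega t}\dd\omega,\quad i=0,1,2.
\]
These kernels vanish at $\pm\infty$ and satisfy $K_0=\sinc$ as well as $K_i'(t)=K_{i+1}(t+\frac12)-K_{i+1}(t-\frac12)$ for $i=0,1$.
Summation by parts gives the finite sums
\begin{equation}\label{eq:der}
\begin{aligned}
\Phi'(t)&=\sum\nolimits_kd_k\,K_1(t-k+\tfrac12),\\
\Phi''(t)&=\sum\nolimits_k(d_{k+1}-d_k)\,K_2(t-k).
\end{aligned}
\end{equation}

We now fix the position of the ramp.
Write
\[
\alpha=p-1+2\theta,\qquad p\in\N,\quad 0<\theta<1,
\]
where $p=\alpha$ and $\theta=\frac12$ if $\alpha$ is an even integer, and $p$ is odd otherwise.
From here on, $v=\varepsilon_\alpha(\cdot+\theta)$.
Its transition interval contains the integers $0,\dots,p-1$, and the nonzero increments are
\begin{equation}\label{eq:dk}
d_0=d_p=\theta/\alpha,\qquad d_1=\dots=d_{p-1}=1/\alpha.
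\end{equation}

\begin{lemma}\label{lem:hidden}
Let $\beta=\Psi(-\theta)$ and
\[
b(t)=-\beta-\mu\,\bigl(1-\sinc(t+\theta)\bigr),
\]
where $\mu=0$ if $\alpha\le1$ and $\mu=\frac12$ if $\alpha>1$.
Then $0<\Phi'(-\theta)<1/\alpha$ and $0<\beta+\mu<1$.
Moreover, $-1<b<0$ on $\R$ and $-1<b+\Psi<0$ on $\R\setminus\{-\theta\}$.
\end{lemma}

\begin{proof}
The numbers $a_k=\frac{v(k)}{k+\theta}=\min\{\frac1\alpha,\frac1{k+\theta}\}$, $k\ge0$, are nonincreasing and eventually strictly decreasing, with $a_0=1/\alpha$.
Evaluating the series for $\Phi$ and $\Phi'$ gives
\[
\beta=\frac{\sin\pi\theta}{\pi}A_0,\qquad
\Phi'(-\theta)=\frac{\sin\pi\theta}{\pi}A_1-A_0\cos\pi\theta,
\]
where $A_i=\sum_{k\ge0}(-1)^ka_k(k+\theta)^{-i}$.
The usual bounds for alternating series show that $A_0>0$, hence $\beta>0$, and that
\[
\frac1{\theta(1+\theta)}<\alpha A_1<\frac1\theta.
\]
If $p$ is even, then $\cos\pi\theta=0$.
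If $p$ is odd, then
\[
\alpha A_0=1-\alpha\int_0^\infty\frac{\e^{-(p+\theta)w}}{1+\e^{-w}}\dd w
<1-\frac{\alpha}{2(p+\theta)}\le\frac1{1+\theta},
\]
because $\frac{\alpha}{p+\theta}=1-\frac{1-\theta}{p+\theta}\ge\frac{2\theta}{1+\theta}$.
For $\theta\le\frac12$ we obtain
\[
0<\frac{\sinc\theta-\cos\pi\theta}{1+\theta}<\alpha\Phi'(-\theta)<\sinc\theta<1,
\]
and for $\theta>\frac12$ we obtain
\[
0<\alpha\Phi'(-\theta)<\tfrac2\pi\sin\pi\theta+\tfrac23|\cos\pi\theta|
\le\sqrt{\tfrac4{\pi^2}+\tfrac49}<1.
\]
For the remaining claims we distinguish two cases.

\underline{Case 1:}
Let $\alpha\le1$, so that $p=1$ and $\theta=\alpha/2\le\frac12$.
Then $v(k)=\frac12(1+\sgn k)$, the function $\Psi$ is odd and, for $s>0$,
\begin{align*}
\Phi(-s)&=\frac{\sin\pi s}{\pi}\Bigl(\frac1{2s}-\frac1{s+1}+\frac1{s+2}-\dots\Bigr)\\
&=\frac{\sinc s}{2}\int_0^\infty\e^{-w}\tanh\frac{w}{2s}\dd w.
\end{align*}
The integral lies in $(0,1)$ and decreases with $s$, and $|\sinc s|<\sinc\theta$ for $s>\theta$.
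Hence $\beta<\frac12$ and $|\Psi(t)|<\beta$ for $|t|>\theta$.
By~\eqref{eq:der},
\[
|\Phi'(t)|\le\frac1{2\pi}\int_{-\pi}^\pi\frac\omega2\cot\frac\omega2\dd\omega<1\le\frac1\alpha,
\]
so $\Psi$ decreases strictly from $\beta$ to $-\beta$ on $[-\theta,\theta]$.
As $b=-\beta$, all claims follow.
For $\alpha=1$, Leibniz' series gives
\[
\|\Psi\|_\infty=\Phi(-\tfrac12)=\tfrac12-\tfrac1\pi=:c_*.
\]

\underline{Case 2:}
Let $\alpha>1$.
We first note that $\|\Psi\|_\infty\le c_*$.
For $\alpha\ge2$ this follows from~\eqref{eq:err}, as $\frac1{2\pi}<c_*$.
For $1<\alpha<2$, the ramp $v$ lies pointwise between the ramps of durations $1$ and $2$ centred at the origin.
All three have the same values on $\Z$ and hence the same $\Phi$, so the bound follows from Case~1 and~\eqref{eq:err}.

By~\eqref{eq:dk}, the sequence $(d_k)$ is unimodal with maximum at most $\frac12$.
So $\sum_k|d_{k+1}-d_k|\le1$, and~\eqref{eq:der} gives
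\[
\|\Phi''\|_\infty\le\|K_2\|_\infty\le\frac2\pi\int_0^{\pi/2}\frac{x^2}{\sin^2x}\dd x=2\ln2.
\]
For $0<|s|\le\frac12$ we have $1-\sinc s\ge\frac{\pi^2}{6}(1-\frac{\pi^2}{80})s^2>1.4\,s^2$.
Taylor's formula and $0<\Phi'(-\theta)<1/\alpha$ therefore yield
\[
\Psi(s-\theta)-\beta<s^2\ln2<\tfrac12(1-\sinc s).
\]
For $|s|\ge\frac12$ we have $\sinc s\le\frac2\pi$, and hence
\[
\Psi(s-\theta)-\beta<c_*\le\tfrac12(1-\sinc s).
\]
This proves $b+\Psi<0$ away from $-\theta$.
Also, $b\le-\beta<0$ and $0<\beta+\mu\le c_*+\frac12<1$.
Finally, $\sinc>-\frac14$ shows that both $b$ and $b+\Psi$ exceed $-2c_*-\frac58>-1$.
\end{proof}

For $|z|<\min\{\theta,1-\theta\}$, let $\Phi_z$ and $\Psi_z$ belong to the shifted ramp $v(\cdot-z)$.
Only the samples at $0,\dots,p-1$ change, so
\begin{equation}\label{eq:shift}
\Phi_z=\Phi-\frac z\alpha\sum\nolimits_{k=0}^{p-1}\sinc(\cdot-k).
\end{equation}
Our choice of $\theta$ makes $\Phi$ decay faster at $-\infty$ than the last sum.
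This is why small shifts suffice for the cancellation on $E$.

\begin{lemma}\label{lem:tune}
Let $x_1,\dots,x_m$ be distinct real numbers and $\sigma_1,\dots,\sigma_m\in\{\pm1\}$.
For all large even $L$ there are $z_1,\dots,z_m=O(1/L)$ with
\[
\sum\nolimits_{j=1}^m\sigma_j\,\Phi_{z_j}(x_i-jL)=0\quad\text{for }i=1,\dots,m.
\]
\end{lemma}

\begin{proof}
Inserting $\frac1{s+k}=\int_0^\infty\e^{-(s+k)w}\dd w$ into~\eqref{eq:shift} and using dominated convergence, we get, for $s>0$,
\[
\Phi_z(-s)=\frac{\sin\pi s}{\pi}\int_0^\infty\e^{-sw}\bigl(P(w)-zQ(w)\bigr)\dd w
\]
with the bounded functions
\[
P(w)=\frac{\sum_{k=0}^p(-1)^kd_k\e^{-kw}}{1+\e^{-w}},\quad
Q(w)=\frac{1-(-1)^p\e^{-pw}}{\alpha(1+\e^{-w})}.
\]
Let $\nu=0$ for odd $p$ and $\nu=1$ for even $p$.
Then $Q(w)/w^\nu$ has a positive limit as $w\to0$.
By~\eqref{eq:dk}, the numerator of $P$ multiplied by $\e^{pw/2}$ is an odd function if $p$ is odd.
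If $p$ is even, it is an even function, and it vanishes at $0$ because $\theta=\frac12$.
In both cases $P(w)=O(w^{\nu+1})$.

Since $L$ is even, $\sin\pi(jL-x)$ does not depend on $j$.
So it suffices that
\[
x\mapsto\sum_{j=1}^m\sigma_j\int_0^\infty\e^{-(jL-x)w}\bigl(P(w)-z_jQ(w)\bigr)\dd w
\]
vanishes at $x_1,\dots,x_m$.
Equivalently, its divided differences at $x_1,\dots,x_i$ vanish for $i=1,\dots,m$.
This is a linear system for the unknowns $\sigma_jz_j$.
By the mean value theorem for divided differences, its entry in position $(i,j)$ is
\[
\int_0^\infty\frac{w^{i-1}Q(w)}{(i-1)!}\,\e^{-(jL-\xi)w}\dd w=\frac{C_i+o(1)}{(jL)^{i+\nu}},
\]
where $\xi$ lies in the convex hull of the nodes and $C_i>0$ does not depend on $j$ or $L$.
Likewise, the $i$th right-hand side is $O(L^{-i-\nu-1})$.
After multiplying row $i$ by $L^{i+\nu}/C_i$, the matrix converges to the invertible Vandermonde-type matrix $(j^{-i-\nu})_{i,j}$ and the right-hand side is $O(1/L)$.
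\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $0\le h<\lambda$, $\alpha>0$ and let $n\ge2$ be even.
\begin{enumerate}
\item[(i)] For almost every choice of $2n+1$ points $E\subset\R$, the set $\Z\cup E$ identifies $\F_n$.
\item[(ii)] For every $E\subset\R$ with at most $2n$ points, there are two different functions in $\F_n$ with the same output on $\Z\cup E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:upper}.
For (ii), we may assume that $E$ has exactly $2n$ points.
Let $J_1=\{1,\dots,n\}$, $J_2=\{n+1,\dots,2n\}$ and $s_j=(-1)^{j+1}$.
Apply Lemma~\ref{lem:tune} to $E$ with $\sigma_j=s_j$ on $J_1$ and $\sigma_j=-s_j$ on $J_2$, and set $\kappa_j=jL-\theta+z_j$.
All limits below refer to $L\to\infty$.

By Lemma~\ref{lem:hidden}, $\gamma=\lambda-\delta(\beta+\mu)$ satisfies $|\gamma|<\lambda$, and
\[
\lambda+\delta\,b(t)=\gamma+\delta\mu\sinc(t+\theta).
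\]
With coefficients $c_j$ still to be chosen, define the background
\[
B(t)=\sum_{j=1}^{2n}s_j\Bigl[\gamma\sinc^2\bigl(\tfrac tL-j\bigr)+(\delta\mu+c_j)\sinc(t-\kappa_j)\Bigr]
\]
and, for $i=1,2$,
\begin{align*}
g_i&=B+\delta\sum\nolimits_{j\in J_i}s_j\,\Phi_{z_j}(\cdot-jL),\\
y_i&=B+\delta\sum\nolimits_{j\in J_i}s_j\,\Psi_{z_j}(\cdot-jL).
\end{align*}
Then $y_i=g_i-\delta\sum_{j\in J_i}s_j\varepsilon_\alpha(\cdot-\kappa_j)$.
We have $B\in\PW$ for $L\ge2$.
Since $\sum_{j\in J_i}s_j=0$, the function $g_i-B$ is a finite combination of shifts of $\sinc$, so $g_i\in\PW$.

We determine $c=(c_j)$ from the $2n$ linear equations
\[
y_i(\kappa_j)=s_j\lambda\quad\text{for }j\in J_i,\ i=1,2.
\]
Their matrix tends to $\operatorname{diag}(s_j)$.
For $c=0$, the left-hand sides tend to $s_j(\gamma+\delta\mu+\delta\beta)=s_j\lambda$.
Hence there is a solution for large $L$, and $c\to0$.

It remains to check that $|y_i|<\lambda$ at all other points.
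From $\sum_{j\in\Z}\sinc^2(\cdot-j)=1$ and~\eqref{eq:err} we get
\[
|y_i(t)|\le|\gamma|+C/R\quad\text{if }|t-jL|\ge R\text{ for all }j,
\]
where $R\ge2\alpha+4$ and $C$ is independent of $R$ and of large $L$.
Fix $R$ such that this bound is less than $\lambda$, and consider $t\in[-R,R]$.

If $j\notin J_i$, then $s_jy_i(jL+t)$ converges uniformly to $\lambda+\delta b(t)$, which lies in $(-\lambda,\lambda)$ by Lemma~\ref{lem:hidden} and $\delta\le2\lambda$.
If $j\in J_i$, then
\[
s_jy_i(jL+t)=u_L(t)-\delta\,\varepsilon_\alpha(t+\theta-z_j),
\]
where $u_L(z_j-\theta)=\lambda$ and $u_L\to u=\lambda+\delta(b+\Phi)$ in $\Cont^1([-R,R])$.
Indeed, by \eqref{eq:err}, \eqref{eq:der} and~\eqref{eq:shift}, the terms with an index other than $j$ tend to zero together with their derivatives.
As $b(-\theta)=-\beta$ and $b'(-\theta)=0$, Lemma~\ref{lem:hidden} shows that $(u,-\theta)$ is a regular fold on $[-R,R]$.
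By Lemma~\ref{lem:verify}(b), so is $(u_L,z_j-\theta)$ for large $L$.

Lemma~\ref{lem:verify}(a) now gives $g_i\in\F_n$ and $\Mod g_i=y_i$.
The two functions differ, since their folding points do.
On $\Z$ we have $y_1=B=y_2$.
For large $L$, the set $E$ lies to the left of all folding points, so $y_1=g_1=g_2=y_2$ on $E$ by Lemma~\ref{lem:tune}.
\end{proof}

The growth of the count with $n$ is caused by the transient.
For instantaneous folds, equal outputs on $\Z$ force $\phi(\Z)\subset\delta\Z$, which leaves only countably many $\phi\in\PW$.
Each nonzero one takes values in $\delta\Z$ at only countably many points, so a single extra sample outside a countable set suffices for all of $\PW$.
A count of the same form as ours, $2s+1$, is known for ideal modulo measurements of $s$-sparse vectors~\cite{PSM}, but it refers to the sparsity of the signal and not to the number of folds.

If the starting point $\tau_0$ is known, as in~\cite{BJ25}, the exceptional null set can be avoided at the price of a constant factor.
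We use the sparsity of differences of $g-\Mod g$, which also underlies the algorithm in~\cite{BJ25}.

\begin{proposition}
Let $E\subset(-\infty,\tau_0]\setminus\Z$ be any set of $8n$ points.
Then $\Z\cup E$ identifies the functions $g\in\F_n$ with $|g|<\lambda$ on $(-\infty,\tau_0]$.
\end{proposition}

\begin{proof}
Assume that $\phi\not\equiv0$ in~\eqref{eq:phi} and consider the nonzero function $H(w)=\sum_k(-1)^k\rho(k)\e^{-kw}$.
Since $\rho=0$ on $(-\infty,\tau_0]$, the condition on $E$ in~\eqref{eq:phi} reads
\begin{equation}\label{eq:orth}
\int_0^\infty\e^{xw}H(w)\dd w=0\quad\text{for }x\in E.
\end{equation}
The coefficient of $\e^{-kw}$ in $(1+\e^{-w})^2H(w)$ is
\[
(-1)^k\bigl(\rho(k)-2\rho(k-1)+\rho(k-2)\bigr).
\]
It vanishes unless $(k-2,k)$ contains one of the at most $4n$ corners of $\rho$, so at most $8n$ coefficients are nonzero.
A nontrivial real exponential sum with $N$ terms has at most $N-1$ real zeros, counted with multiplicity.
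Thus $H$ has $q<8n$ sign changes on $(0,\infty)$.
Choose a nontrivial combination of $q+1$ of the functions $\e^{xw}$, $x\in E$, that vanishes at these $q$ points.
These zeros are simple and there are no others.
Its product with $H$ therefore has constant sign, in contradiction to~\eqref{eq:orth}.
\end{proof}

\section{General Sampling Sets}\label{sec:general}

We now drop the bound on the number of folds and allow any \emph{discrete} set $X\subset\R$, meaning that bounded intervals contain only finitely many of its points.
Recall that $X$ is a set of uniqueness if no nonzero function in $\PW$ vanishes on it.
As in nonharmonic Fourier analysis~\cite{Young}, we say that $X$ has \emph{infinite excess} if it remains a set of uniqueness after the removal of any finite subset.

The argument of~\cite[Lemma~3]{BJ25}, which goes back to~\cite{BKR}, discards all samples affected by folds and shows that infinite excess is sufficient.
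For instantaneous folds it is not necessary, as we have just seen.
We prove that for $\alpha>0$ it is necessary, even for signals of arbitrarily small curvature.
The ambiguity comes from folds that start at a sampling point.

\begin{lemma}\label{lem:base}
Let $n$ be even, $s_j=(-1)^{j+1}$ and $\eta>0$.
If the points $x_1<\dots<x_n$ are sufficiently far apart, there is $g_0\in\PW$ with $\|g_0''\|_\infty<\eta$ whose folding points are exactly the $x_j$, with signs $s_j$.
Moreover, $0<s_jg_0'(x_j)<\delta/\alpha$, and $|\Mod g_0|<\lambda$ away from the $x_j$.
\end{lemma}

\begin{proof}
For small $a>0$, the function
\[
G(t)=\lambda\int_{-\infty}^{at}\bigl(\sinc^2s+\sinc^2(s-\tfrac12)\bigr)\dd s
\]
increases from $0$ to $2\lambda$ and satisfies $G'\in\PW$, $0<G'<\delta/\alpha$ and $n\|G''\|_\infty<\eta/2$.
Define $t_j$ by $G(t_j)=\lambda$ for odd $j$ and $G(t_j)=\lambda+h$ for even $j$, and let $u_j=G(\cdot+t_j)-G(t_j)+\lambda$.
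The function $u_j-\delta\varepsilon_\alpha$ increases to $\lambda$ on $(-\infty,0]$, decreases on $[0,\alpha]$ to a value above $\lambda-\delta\ge-\lambda$, and increases afterwards.
Its limits at $\pm\infty$ lie in $\{0,\pm h\}$.
Hence $(u_j,0)$ is a regular fold on every interval $[-R,R]$.

Now set
\[
g_0=\sum\nolimits_j\bigl[s_j\,G(\cdot-x_j+t_j)+c_j\sinc(\cdot-x_j)\bigr]
\]
and $y_0=g_0-\delta\sum_js_j\varepsilon_\alpha(\cdot-x_j)$.
A difference of two shifts of $G$ is, up to sign, the convolution of $G'$ with the indicator function of a bounded interval, so $g_0\in\PW$.
Let the minimal distance of the $x_j$ tend to infinity.
For $c=0$, the difference between $s_jy_0(x_j+\cdot)$ and $u_j-\delta\varepsilon_\alpha$ then tends to zero in $\Cont^1([-R,R])$, and the matrix $(\sinc(x_i-x_j))$ tends to the identity.
So we can achieve $y_0(x_j)=s_j\lambda$ with $c\to0$, which also ensures $\|g_0''\|_\infty<\eta$.
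If $R$ is fixed large enough, then at distance at least $R$ from all $x_j$ the function $y_0$ is eventually within $(\lambda-h)/2$ of $0$ or $h$.
Lemma~\ref{lem:verify} completes the proof.
\end{proof}

\begin{theorem}\label{thm:excess}
Let $0\le h<\lambda$, $\alpha>0$ and $\eta>0$.
For a discrete set $X\subset\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ has infinite excess.
\item[(b)] $X$ identifies $\F$.
\item[(c)] $X$ identifies $\{g\in\F\mid\|g''\|_\infty\le\eta\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $g,f\in\F$ have the same output on $X$, then $g-f$ vanishes at all but finitely many points of $X$.
So (a) implies (b), which clearly implies (c).

Assume that (a) fails.
If $X$ is not a set of uniqueness, then a small nonzero function vanishing on $X$ is not folded and has the same samples as $0$.
So we may assume that $X$ is unbounded.
There are a finite set $J\subset X$ and a nonzero function in $\PW$ that vanishes on $X_0=X\setminus J$.
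For $x\in X_0$, divide this function by $(t-x)^k$, where $k$ is the order of its zero at $x$, and normalize.
By the Paley--Wiener theorem, this gives $\ell_x\in\PW$ with $\ell_x(x)=1$ and $\ell_x=0$ on $X_0\setminus\{x\}$.

Fix an even $n>|J|$ and points $x_1<\dots<x_n$ in $X_0$ to which Lemma~\ref{lem:base} applies, at distance greater than $\alpha$ from each other and from $J$.
With $g_0$ from that lemma, let $\vartheta_j=\alpha s_jg_0'(x_j)/\delta\in(0,1)$ and
\[
w_j(x)=\begin{cases}
\vartheta_j&\text{if }x=x_j,\\
1&\text{if }x_j<x<x_j+\alpha,\\
1-\vartheta_j&\text{if }x=x_j+\alpha,\\
0&\text{otherwise.}
\end{cases}
\]
Since $n>|J|$, there is $a\in\R^n\setminus\{0\}$ such that the finite sum
\[
\psi=\frac\delta\alpha\sum_{j=1}^ns_ja_j\sum_{x\in X_0}w_j(x)\,\ell_x
\]
vanishes on $J$.
As the $w_j$ vanish on $J$ as well, we have $\psi=\frac\delta\alpha\sum_js_ja_jw_j$ on all of $X$.
In particular,
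\begin{equation}\label{eq:slope}
\psi(x_j)=a_j\,g_0'(x_j),
\end{equation}
so that $\psi\not\equiv0$.

For small $z>0$, define $\kappa_j$ and $\tilde\kappa_j$ by
\[
\tilde\kappa_j-\kappa_j=za_j,\qquad\min\{\kappa_j,\tilde\kappa_j\}=x_j-\vartheta_jz|a_j|.
\]
Because $X$ is discrete, checking the four cases in the definition of $w_j$ shows that, for small $z$ and all $x\in X$,
\[
\varepsilon_\alpha(x-\kappa_j)-\varepsilon_\alpha(x-\tilde\kappa_j)=za_jw_j(x)/\alpha.
\]
Hence $r=\delta\sum_js_j\varepsilon_\alpha(\cdot-\kappa_j)$ and $\tilde r=\delta\sum_js_j\varepsilon_\alpha(\cdot-\tilde\kappa_j)$ satisfy
\begin{equation}\label{eq:match}
r-\tilde r=z\psi\quad\text{on }X.
\end{equation}

We look for $g=g_0+\chi$ and $f=g-z\psi$ with
\begin{equation}\label{eq:level}
g(\kappa_j)=f(\tilde\kappa_j)=g_0(x_j)\quad\text{for all }j.
\end{equation}
If $a_j=0$, we require $\chi(x_j)=\chi'(x_j)=0$, which is sufficient by~\eqref{eq:slope}.
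If $a_j\ne0$, then~\eqref{eq:level} is equivalent to
\begin{align*}
\chi(\kappa_j)&=g_0(x_j)-g_0(\kappa_j),\\
\chi[\kappa_j,\tilde\kappa_j]&=\psi(\tilde\kappa_j)/a_j-g_0[\kappa_j,\tilde\kappa_j],
\end{align*}
where brackets denote difference quotients.
As $z\to0$, the right-hand sides tend to zero by~\eqref{eq:slope}, and the functionals on the left tend to $\chi(x_j)$ and $\chi'(x_j)$.
Take $\chi$ from a fixed $2n$-dimensional subspace of $\PW$ in which Hermite interpolation at $x_1,\dots,x_n$ is uniquely solvable.
The polynomials of degree less than $2n$ multiplied by $\sinc^{2n}(t/N)$, with $N$ large, form such a space.
For small $z$ the system then has a solution, and $\chi\to0$ as $z\to0$.

Thus $g$ and $f$ tend to $g_0$ uniformly, together with their first two derivatives.
Near each $x_j$ we can apply Lemma~\ref{lem:verify}(b) thanks to~\eqref{eq:level}, and outside fixed neighbourhoods of these points $|\Mod g_0|$ is bounded away from $\lambda$.
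For small $z$, Lemma~\ref{lem:verify}(a) therefore gives $g,f\in\F_n$ with $\Mod g=g-r$ and $\Mod f=f-\tilde r$.
These outputs agree on $X$ by~\eqref{eq:match}, although $g\ne f$ and $\|g''\|_\infty,\|f''\|_\infty<\eta$.
So (c) fails.
\end{proof}

For $h>0$ and $\eta=2h/\alpha^2$, the class in (c) is the union over all $\tau_0$ of the classes in~\cite[Corollary~1]{BJ25}.
Oversampled grids have infinite excess by~\cite[Lemma~1]{BKR}, so Theorem~\ref{thm:excess} contains that corollary for $\alpha>0$.
It also shows that the additional samples may be arbitrarily sparse.

\begin{corollary}
Let $E\subset\R\setminus\Z$ be discrete.
Then $\Z\cup E$ identifies $\F$ if and only if $E$ is infinite.
\end{corollary}

\begin{proof}
A nonzero function in $\PW$ that vanishes at all but finitely many integers is $\sin\pi t$ times a rational function, so it has only finitely many zeros outside $\Z$.
Thus $\Z\cup E$ has infinite excess if $E$ is infinite.
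The converse follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Endless Folding}\label{sec:endless}

For $g\notin\F$, the folds never stop, but the output still equals $g$ on a left half-line.
Romanov and Ordentlich~\cite{RO} use this unfolded past to recover oversampled signals from ideal modulo samples.
At the Nyquist rate, the past has to be supplemented.
The required amount follows from a classical argument of M\"untz--Sz\'asz type.
It rests on Blaschke's theorem, by which the zeros $w_j$ of a nonzero bounded analytic function in the right half-plane satisfy $\sum_j\operatorname{Re}w_j/(1+|w_j|^2)<\infty$.

\begin{theorem}\label{thm:all}
Let $E\subset(-\infty,0)\setminus\Z$ be discrete.
Then $\{0,-1,-2,\dots\}\cup E$ identifies $\PW$ if and only if
\begin{equation}\label{eq:blaschke}
\sum\nolimits_{x\in E}|x|^{-1/2}=\infty.
\end{equation}
\end{theorem}

\begin{proof}
Assume~\eqref{eq:blaschke} and let $g,f\in\PW$ have the same samples.
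Then $\phi=g-f$ vanishes at all sampling points in some left half-line.
An integer shift and the removal of finitely many points of $E$ preserve~\eqref{eq:blaschke}, so we may assume that $\phi$ vanishes on the whole sampling set.
Hence
\[
\phi(t)=\frac{\sin\pi t}{\pi}\sum_{k\ge1}\frac{c_k}{t-k}\quad\text{with }(c_k)\in\ell^2.
\]
Let $c_k^\pm=\max\{\pm c_k,0\}$.
The functions
\[
H_\pm(w)=\sum_{k\ge1}\frac{c_k^\pm}{w+k/w}
\]
are analytic with nonnegative real part for $\operatorname{Re}w>0$.
So $(1+H_+)^{-1}-(1+H_-)^{-1}$ is bounded there.
It vanishes at $w=\sqrt{|x|}$ for all $x\in E$, and thus identically by~\eqref{eq:blaschke}.
Consequently, $\phi$ vanishes on $(-\infty,0)$, and $g=f$.

Now assume that the series in~\eqref{eq:blaschke} converges, and choose a finite $J\subset E$ with $\sum_{x\in E\setminus J}|x|^{-1/2}\le\frac14$.
The even entire function $q(w)=(1+w^2)\sinc^2w$ has exponential type $2\pi$, with $q(0)=1$ and $q(\i)=0$.
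On $\R$ we have $0\le q\le1$, because $0\le\sinc w\le1-w^2$ for $|w|\le1$ and $q(w)\le2/\pi^2$ otherwise.
Thus $|q(w)|\le\e^{2\pi|\operatorname{Im}w|}$ by the Phragm\'en--Lindel\"of principle.
With $N=2|J|+3$, the locally uniformly convergent product
\[
U(w)=w^2\sinc^N\!\Bigl(\frac w{2N}\Bigr)\prod_{x\in J}(w^2-x)\prod_{x\in E\setminus J}q\Bigl(\frac w{\sqrt{|x|}}\Bigr)
\]
therefore defines a nonzero even function in $\PW$.
It vanishes at $0$ and at $\i\sqrt{|x|}$ for $x\in E$.
By the sampling theorem,
\[
U(w)=\frac{2w\sin\pi w}{\pi}\sum_{k\ge1}\frac{(-1)^kU(k)}{w^2-k^2},
\]
so the last series vanishes whenever $w^2\in E$.
Hence the nonzero function
\[
\phi(t)=\sum_{k\ge1}U(k)\sinc(t-k^2)=\frac{\sin\pi t}{\pi}\sum_{k\ge1}\frac{(-1)^kU(k)}{t-k^2}
\]
belongs to $\PW$ and vanishes on the sampling set.
A small multiple of it is not folded and has the same samples as $0$.
\end{proof}

In particular, the Nyquist grid together with the points $-k^2-\frac12$, $k\in\N$, identifies all of $\PW$.
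This requires at most $\sqrt R$ additional samples in $[-R,R]$ and no assumption on curvature or on the number of folds.

All our results concern uniqueness from exact data, and we make no claim about robustness to noise.
The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:excess} use that the folds are not confined to a bounded interval known in advance.
We leave open whether the samples at the positive integers allow one to weaken~\eqref{eq:blaschke} for signals that fold forever.

\end{document}
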